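\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}

\title{The Limits of Random Graph Matching via Separate Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many graph matching methods, including Siamese graph neural networks, embed two graphs separately and then solve a linear assignment problem. Nowak, Villar, Bandeira and Bruna asked for the limits of all approaches of this kind. We answer their question for two $\rho$-correlated Gaussian Wigner matrices of order $n$, in terms of the size of the embedding. For $C\log n/n\le\rho^2\le 1/\log\log n$, the number of bits per vertex that is necessary and sufficient for matching is
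\[
\min\Big\{\exp\big(4\ee\rho^{-2}\log^3(1/\rho)\big),\ \sqrt n/\rho\Big\}^{1+o(1)} .
\]
The lower bound is unconditional. It holds for arbitrary encoders and decoders, and it rules out matching any constant fraction of the vertices. For $K$-dimensional embeddings of moderate precision followed by linear assignment, it gives a sharp threshold at $\rho^2=\frac{\ee}{2}(\log\log K)^3/\log K$, for $K$ up to almost $\sqrt n$. At every fixed correlation, we show that $(\log n)^{1+o(1)}$ bits per vertex are necessary and sufficient, and that any exponent above one is attained in polynomial time.
\end{abstract}

\section{Introduction}

Graph matching is the task of recovering a hidden correspondence between the vertices of two similar graphs. We work with the standard Gaussian model for this task. Write $\mathrm U_n$ for the set of two-element subsets of $[n]$.

\begin{defn}[Correlated Gaussian Wigner model]
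Let $\pi_*$ be a uniform permutation of $[n]$. Given $\pi_*$, the weighted graphs $A,B\in\R^{\mathrm U_n}$ are such that $(A_e,B_{\pi_*(e)})$, $e\in\mathrm U_n$, are independent standard bivariate normal pairs with correlation $\rho\in(0,1)$. The overlap of an estimator $\widehat\pi:[n]\to[n]$ is $\ov(\widehat\pi)=\frac1n\#\{i:\widehat\pi(i)=\pi_*(i)\}$.
\end{defn}

A common learning approach applies one network $F$ to each graph, obtains vectors $F_i(A),F_j(B)\in\R^K$ for the vertices, and outputs a solution of
\begin{equation}\label{eq-LAP}
\max_{\sigma\in\mathfrak S_n}\ \sum_{i=1}^n\big\langle F_i(A),F_{\sigma(i)}(B)\big\rangle .
\end{equation}
Nowak, Villar, Bandeira and Bruna trained graph neural networks for this purpose. They closed their paper by asking for ``the limits of the GNN approach and more generally of any approach that first embeds the graphs, and then does linear assignment'' \cite[Section~6]{NVBB18}.

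The resource that such an approach spends is the size of its embedding. We measure this size in bits and place no other restriction on the method.

\begin{defn}[Embedding scheme]
A \emph{$b$-bit scheme} consists of two measurable encoders $\mathsf E,\mathsf E'$ on $\R^{\mathrm U_n}$, each taking at most $2^{nb}$ values, and a decoder that maps $(\mathsf E(A),\mathsf E'(B))$ to an estimator $\widehat\pi$. All three may depend on $n$, $\rho$ and a shared random seed independent of $(A,B,\pi_*)$.

The scheme is \emph{Siamese of dimension $K$} if both encoders equal one permutation-equivariant map $F:\R^{\mathrm U_n}\to\R^{n\times K}$, stored with $b/K$ bits per entry, and the decoder solves \eqref{eq-LAP}.
\end{defn}

This definition covers networks of every depth and order, as well as spectral and hand-designed signatures. Only the output of an encoder has limited precision.

Without compression, $\pi_*$ can be recovered once $\rho^2\ge(4+\delta)\log n/n$ \cite{Gan21,WXY22}. If $C\rho^{-2}\log n$ correctly matched seeds were given in advance, that many bits per vertex would suffice, since each vertex could record the signs of its edges to the seeds. Our main result shows that without seeds the cost is exponential in $\rho^{-2}$, until it reaches $\sqrt n/\rho$. Define
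\begin{equation}\label{eq-Psi}
\Psi(\rho)=4\ee\rho^{-2}\log^3(1/\rho),\qquad b_*=\min\big\{\ee^{\Psi(\rho)},\ \sqrt n/\rho\big\}.
\end{equation}

\begin{thm}\label{thm-main}
There is an absolute constant $C_0$ with the following property. Fix $\delta\in(0,1)$ and suppose that $C_0\log n/n\le\rho^2\le1/\log\log n$. Then, as $n\to\infty$:
\begin{enumerate}
\item[(1)] Every scheme with $b\le b_*^{1-\delta}$ has $\E\ov(\widehat\pi)\to0$.
\item[(2)] Some scheme with $b\le b_*^{1+\delta}$ has $\Pb(\widehat\pi=\pi_*)\to1$. It can be taken Siamese whenever $b_*=\ee^{\Psi(\rho)}$.
\end{enumerate}
\end{thm}

The two terms in $b_*$ cross at $\rho^2=(\ee+o(1))(\log\log n)^3/\log n$. Above this value, no decoder improves on linear assignment in the exponent. Solving for $\rho$ gives an all-or-nothing transition for embeddings of a given dimension.

\begin{cor}\label{cor-threshold}
Fix $\delta\in(0,1/2)$, let $\exp((\log\log n)^2)\le K\le n^{1/2-\delta}$, and put
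\[
\rho_K^2=\frac{\ee}{2}\cdot\frac{(\log\log K)^3}{\log K}.
\]
If $\rho^2\ge(1+\delta)\rho_K^2$, then a Siamese scheme of dimension $K$ with $O(\log K)$ bits per entry recovers $\pi_*$ with probability $1-o(1)$. If $\rho^2\le(1-\delta)\rho_K^2$, then all $K$-dimensional vertex embeddings with $K^{o(1)}$ bits per entry have $\E\ov(\widehat\pi)=o(1)$, whatever the decoder.
\end{cor}

At constant correlation the optimal size is nearly logarithmic, and it can be approached efficiently.

\begin{thm}\label{thm-constant}
Fix $\rho,\delta\in(0,1)$. A Siamese scheme with $b\le(\log n)^{1+\delta}$ recovers $\pi_*$ with probability $1-o(1)$, and a randomized polynomial-time approximation of its encoder has the same guarantee. Every scheme with $b\le(1-\delta)\log_2n$ has $\Pb(\widehat\pi=\pi_*)=o(1)$.
\end{thm}

\subsection{Related works}

\emph{Learned embeddings.} The Siamese architecture of \cite{NVBB18} has been combined with higher-order networks \cite{AL21}, used for benchmarks and positional encodings \cite{LL25}, and extended by chaining several rounds of embedding and assignment \cite{Lel25}. Expressivity results such as those in \cite{AL21} describe which graphs an architecture can distinguish. They do not say how large an embedding must be to survive noise.

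\emph{Vertex signatures.} Degree profiles \cite{DMWX21} and partition trees \cite{MRT23} match random graphs at correlation close to one. Subgraph counts were used in \cite{BCL+19}, and polynomially many tree counts work when $\rho^2$ exceeds Otter's constant \cite{MWXY23}. Ding and Li \cite{DL22} reached every constant correlation by repeatedly squaring the number of features while the correlation of each feature is squared. Li \cite{Li24} gave a robust form of this iteration that ends with a linear assignment. Huang, Jiao, Li and Li \cite{HJLL26} obtained the same amplification in geometric graphs from seeded path counts. These three algorithms try polynomially many seed guesses, each with its own embedding. Theorem~\ref{thm-constant} uses the squaring mechanism of \cite{DL22,Li24}, but needs only one embedding per graph. As in \cite{HJLL26}, we control scores by conditioning and the Hanson--Wright inequality.

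\emph{Lower bounds.} Evidence that matching is hard at vanishing correlation comes from low-degree polynomials \cite{DDL23,Li25}, and its extension to general algorithms rests on a conjecture. To our knowledge, no lower bound for arbitrary embeddings was known in this model beyond the counting bound of order $\log n$. Our proof uses the fact that a short message has Fisher information of small trace, as in Barnes, Han and \"Ozg\"ur \cite{BHO20}. The exponential bound comes from combining this fact with permutation symmetry. We also use the iterated Khintchine inequality of Haagerup and Pisier \cite{HP93}. The role of connectivity in our argument parallels its role in norm bounds for graph matrices \cite{AMP16}.

\subsection{Notations}

Logarithms are natural unless a base is shown. We write $\|\cdot\|_{\op}$, $\|\cdot\|_{\Fr}$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten $q$-norms, and $\|M\|_{L^2}^2=\E\|M\|_{\Fr}^2$. A permutation acts on edge-indexed vectors by $(\sigma x)_{\sigma(e)}=x_e$. Isomorphisms of rooted graphs preserve the root.

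For a standard Gaussian vector $g=(g_e)$, let $h_\gamma(g)$ be the orthonormal Hermite polynomials, indexed by multi-indices $\gamma$. For a $k$-tensor $f$, let $I_k(f)=\sum f(e_1,\dots,e_k)\,{:}g_{e_1}\cdots g_{e_k}{:}$ be its Wick polynomial. Then $\E I_k(f)^2\le k!\|f\|_{\Fr}^2$, with equality for symmetric $f$. We use five standard facts; see \cite{Jan97} for the first three, \cite{Ver18} for the fourth and \cite{Buc01} for the fifth.
\begin{enumerate}
\item[(G1)] Let $(x_e,y_e)$ be independent standard normal pairs with correlations $r_e$. Then $\E h_\gamma(x)h_{\gamma'}(y)=\mathbf 1_{\gamma=\gamma'}\prod_er_e^{\gamma_e}$. Consequently $\frac{\partial}{\partial r_e}\E[f(x)f'(y)]=\E[\partial_ef(x)\,\partial_ef'(y)]$ for any two bounded smooth functions $f,f'$ with bounded gradients.
\item[(G2)] A Gaussian polynomial $P$ of degree $k$ satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$.
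\item[(G3)] For symmetric $k$-tensors, $I_k(f)I_k(f')=\sum_{l=0}^kl!\binom kl^2I_{2k-2l}(f\otimes_lf')$, where $\otimes_l$ contracts $l$ indices.
\item[(G4)] If all $r_e=r$ in (G1), then for a fixed matrix $Q$, with probability at least $1-2\ee^{-t}$,
\[
|x^\top Qy-r\tr Q|\le C\big(\sqrt t\,\|Q\|_{\Fr}+t\|Q\|_{\op}\big).
\]
\item[(G5)] For even $q\ge2$ and real matrices $T_e$ of the same shape,
\[
\E\Big\|\sum_eg_eT_e\Big\|_q^q\le q^{q/2}\big(\|T_{\rm row}\|_q^q+\|T_{\rm col}\|_q^q\big),
\]
where $T_{\rm row}$ and $T_{\rm col}$ are the horizontal and vertical concatenations of the $T_e$.
\end{enumerate}

\section{Algorithms and discussions}\label{sec-alg}

\subsection{Overview of the two schemes}

The first scheme describes a vertex by $K$ weighted counts of rooted subgraphs, each with $D+1$ edges. A single count has correlation only $\rho^{D+1}$ across the two graphs. However, different counts behave like independent features, so the squared signal-to-noise ratio is $K\rho^{2D+2}$. The number of available subgraphs grows faster than exponentially in $D$, and it overtakes $\rho^{-2D}$ when it is about $\ee^{\Psi(\rho)}$.

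The second scheme records the signs of all edges that meet a fixed set of anchor vertices. Two sets of $C\sqrt{n\log n}/\rho$ anchors contain about $C^2\rho^{-2}\log n$ matched pairs by chance, and an exhaustive search can use these pairs as seeds.

\subsection{The counting embedding}

Let $\mathcal H$ be a family of $K$ pairwise non-isomorphic connected rooted simple graphs, each with $D\ge1$ edges. We call them \emph{templates}. Let $N_H$ be the number of copies of $H$ with a prescribed root in the complete graph on $n-1$ vertices. For $W\subset[n]$, $j\notin W$ and $H\in\mathcal H$, define
\begin{equation}\label{eq-F}
\Phi^W_{j,H}(A)=\frac1{\sqrt{nN_H}}\sum_{\gamma}\prod_{e\in\gamma}A_e,\qquad
F_{i,H}(A)=\sum_{j\ne i}A_{ij}\,\Phi^{\{i\}}_{j,H}(A),
\end{equation}
where $\gamma$ ranges over the copies of $H$ in $[n]\setminus W$ rooted at $j$. The map $F$ is permutation-equivariant.

\begin{proposition}\label{prop-count}
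Fix $\delta\in(0,1)$. Suppose $K\le n^{1-\delta}$, $D=o(\log n)$ and $K\rho^{2D+2}/\log n\to\infty$. With probability $1-o(1)$, all rows of $F(A)$ and $F(B)$ have norm $O(\sqrt K)$, and
\[
\max_{i,j}\Big|\langle F_i(A),F_j(B)\rangle-K\rho^{D+1}\mathbf 1_{j=\pi_*(i)}\Big|=O(\sqrt{K\log n})=o(K\rho^{D+1}).
\]
\end{proposition}

The proof is in Section~\ref{app-count}. On this event every true pair scores higher than every false pair, so $\pi_*$ is the unique solution of \eqref{eq-LAP}. This remains true if each row is changed by $O(1)$ in norm, because scores then change by $O(\sqrt K)$. We may therefore round each entry to the nearest multiple of $1/K$ in $[-K,K]$. For large $K$ the result is a Siamese scheme with
\begin{equation}\label{eq-bits}
b\le3K\log_2K .
\end{equation}

\subsection{Choice of templates}

The growth rate of the number of graphs with a given number of edges goes back to Lupanov \cite{Lup60}. We prove the bound that we need in Section~\ref{app-many}.

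\begin{lemma}\label{lem-many}
As $D\to\infty$, there are at least $\big((2-o(1))D/(\ee\log^2D)\big)^D$ non-isomorphic connected rooted simple graphs with $D$ edges.
\end{lemma}

For an efficient encoder we need templates of bounded treewidth. We get them from a combinatorial version of the squaring step in \cite{DL22,Li24}. Let $\mathcal H_0$ consist of all templates with $D_0$ edges. For each unordered pair of distinct $H,H'\in\mathcal H_t$, join a new root to the roots of disjoint copies of $H$ and $H'$. Let $\mathcal H_{t+1}$ consist of the resulting graphs. Deleting the new root recovers the pair, so these graphs are non-isomorphic.

The numbers $K_t$ of templates and $D_t$ of edges satisfy $K_{t+1}=\binom{K_t}2\ge K_t^2/4$ and $D_{t+1}=2D_t+2$, provided that $K_0\ge4$. Hence
\begin{equation}\label{eq-square}
K_t/4\ge(K_0/4)^{2^t},\qquad D_t+2=2^t(D_0+2).
\end{equation}
Every added edge is a bridge, so the treewidth never exceeds $D_0$.

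\subsection{The anchor scheme}

Let $\ell=\lceil C_1\sqrt{n\log n}/\rho\rceil$, where $C_1$ is a large absolute constant. The encoders output $a_e=\operatorname{sign}(A_e)$ and $a'_e=\operatorname{sign}(B_e)$ for all $e$ that meet $[\ell]$. This is an $\ell$-bit scheme. The decoder sets $a_e=a'_e=0$ for all other $e$, puts $\theta=\frac2\pi\arcsin\rho$, and maximizes
\[
\mathcal L(\sigma)=\sum_{e\in\mathrm U_n}\Big(a_ea'_{\sigma(e)}-\frac\theta2\,|a_ea'_{\sigma(e)}|\Big)\qquad\text{over }\sigma\in\mathfrak S_n .
\]

\begin{proposition}\label{prop-anchor}
If $\ell\le n$, then with probability $1-o(1)$ the unique maximizer of $\mathcal L$ is $\pi_*$.
\end{proposition}

The proof is in Section~\ref{app-anchor}.

\subsection{Embedding size and running time}\label{sec-upper}

\begin{proof}[Proof of Theorem~\ref{thm-main}(2)]
If $b_*=\sqrt n/\rho$, we apply Proposition~\ref{prop-anchor}. A large $C_0$ ensures that $\ell\le n$, and $\ell\le b_*^{1+\delta}$ for large $n$.

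Suppose instead that $b_*=\ee^{\Psi(\rho)}$. Since $\log(1/\rho)=o(\Psi(\rho))$, this forces $\Psi(\rho)\le(\frac12+o(1))\log n$. Set
\[
D=\big\lceil(1+\delta/4)\,2\ee\rho^{-2}\log^2(1/\rho)\big\rceil,\qquad K=\big\lceil\rho^{-2D-2}\log^2n\big\rceil .
\]
We have $\log D=(2+o(1))\log(1/\rho)$, so Lemma~\ref{lem-many} provides $(1+\delta/4-o(1))^D\rho^{-2D}$ templates. The assumption $\rho^2\le1/\log\log n$ gives $\log\log n+\log(1/\rho)=o(D)$, so there are at least $K$ of them.

Also $\log K=(1+\delta/4+o(1))\Psi(\rho)\le\frac23\log n$, and $D=O(\Psi(\rho)/\log(1/\rho))=o(\log n)$. Proposition~\ref{prop-count} and \eqref{eq-bits} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-constant}]
Put $M=20/\delta$. By Lemma~\ref{lem-many}, there is a constant $D_0$ with $K_0/4\ge\rho^{-M(D_0+2)}$. By \eqref{eq-square}, $K_t\ge\rho^{-M(D_t+2)}$ for all $t$. Let $K=\lceil(\log n)^{1+\delta/2}\rceil$. Take the first $t$ with $\rho^{-M(D_t+2)}\ge K$, and keep $K$ members of $\mathcal H_t$. By minimality $\rho^{-M(D_t+2)}\le K^2$, so $D_t=O(\log\log n)$ and
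\[
K\rho^{2D_t+2}\ge K^{1-4/M}\ge(\log n)^{1+\delta/5}.
\]
Proposition~\ref{prop-count} and \eqref{eq-bits} give the first claim.

To compute the embedding we use color coding \cite{AYZ95}. Each $F_{i,H}$ is a weighted count of a graph with bounded treewidth and $v=O(\log\log n)$ vertices. Its normalization is computable, since the automorphism counts of the two halves multiply at each squaring step. Given a coloring of $[n]$ with $v$ colors, dynamic programming computes the contribution of the copies with distinct colors in time $2^{O(v)}n^{D_0+O(1)}$. We average over $n^4$ uniform colorings and divide by $v!/v^v=n^{-o(1)}$.

By Hoeffding's inequality and a union bound over the vertex sets, with probability $1-o(1)$ every monomial receives a weight within $1/n$ of $1$. The error in each entry is then a polynomial of degree $O(\log\log n)$ and $L^2$-norm at most $1/n$. By (G2), with probability $1-o(1)$ all these errors are at most $n^{-1/2}$. Each row thus changes by $o(1)$, which is harmless.

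For the last claim, condition on $A$ and the seed. Then $\pi_*$ is uniform, while $\widehat\pi$ has at most $2^{nb}$ possible values. Hence $\Pb(\widehat\pi=\pi_*)\le2^{nb}/n!=o(1)$.
\end{proof}

\section{Analysis of arbitrary embeddings}\label{sec-lower}

\subsection{Heuristics}

To match a vertex, the decoder must sense that the edges at this vertex are correlated across the two graphs. An encoder with $b$ bits per vertex can be sensitive to only about $b$ directions in the $(n-1)$-dimensional space of these edges. The decoder gains information to the extent that the two encoders choose overlapping directions. Unrelated choices have squared overlap about $b^2/n$, which leads to the condition $\rho^2b^2/n\gtrsim1$.

To do better, the encoders must coordinate their choices through the graphs themselves. A direction computed by a polynomial of degree $D$ contributes $\rho^{2D}$ to the squared overlap. By symmetry there is essentially one such direction for each rooted graph with $D$ edges. Low degrees therefore offer too few directions, while high degrees require $b\gtrsim\rho^{-2D}$. Proposition~\ref{prop-key} below makes this precise.

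\subsection{Proof of the main results}

We prove the following quantitative bound.

\begin{thm}\label{thm-lower}
For each $\delta\in(0,1)$ there are $C,\rho_0>0$ such that, if $n\ge4$, $\rho\le\rho_0$ and $1\le b\le\ee^{(1-\delta)\Psi(\rho)}$, then every $b$-bit scheme satisfies
\[
\E\ov(\widehat\pi)\le C\big(\rho+\rho\,b\,n^{-1/2+50\rho}\big)^{1/2}+3/n .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-main}(1) and Corollary~\ref{cor-threshold}]
For the theorem we may take $b=b_*^{1-\delta}$. Then Theorem~\ref{thm-lower} applies, and $\rho\,b\,n^{-1/2+50\rho}\le n^{-\delta/2+50\rho}\to0$.

For the corollary, note that $\Psi$ is decreasing and that $\Psi(\sqrt c\,\rho_K)=(1/c+o(1))\log K$ for fixed $c>0$. Below the threshold, $b=K^{1+o(1)}$ is therefore at most $\ee^{(1-\delta/2)\Psi(\rho)}$ and at most $n^{1/2-\delta/2}$, so Theorem~\ref{thm-lower} gives overlap $o(1)$. At $\rho^2=(1+\delta)\rho_K^2$, the Siamese scheme in the proof of Theorem~\ref{thm-main}(2) has dimension at most $K$, and we pad it with zeros. The hypotheses of Proposition~\ref{prop-count} persist when $\rho$ increases.
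\end{proof}

The main input to Theorem~\ref{thm-lower} concerns equivariant matrix-valued functions. Let $\mathrm L_N$ be the set of subsets of $[N]$ of size one or two, regarded as loops and edges. Let $g\in\R^{\mathrm L_N}$ be standard Gaussian. We call a measurable map $J:\R^{\mathrm L_N}\to\R^{N\times N}$ \emph{$\tau$-admissible} if its values are symmetric and
\[
0\preceq J\preceq\mathbb I,\qquad\E\tr J(g)\le\tau,\qquad J(\sigma g)_{\sigma(i),\sigma(j)}=J(g)_{i,j}\quad\text{for all }\sigma\in\mathfrak S_N .
\]
Write $J_k$ for the component of $J$ of Hermite degree $k$.

\begin{proposition}\label{prop-key}
For each $\delta\in(0,1)$ there are $C,s_0>0$ such that, if $0<s\le s_0$ and $1\le\tau\le\ee^{(1-\delta)\Psi(s)}$, then every $\tau$-admissible $J$ satisfies
\[
\sum_{k\ge0}s^k\|J_k\|_{L^2}^2\le C\big(1+\tau^2N^{-1+50s}\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
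By conditioning on the seed, we may assume that the scheme is deterministic.

\medskip\noindent\textbf{Step 1: Symmetrization and smoothing.}
Put $\eta=\delta/10$ and $s=\rho/(1-\eta)$. Let $(x_e,y_e)_{e\in\mathrm U_n}$ be independent standard normal pairs with correlation $s$. Independently, let $z,z'$ be standard Gaussian vectors and let $\alpha,\beta$ be uniform permutations. We realize the model as
\[
X=\sqrt{1-\eta}\,x+\sqrt\eta\,z,\quad Y=\sqrt{1-\eta}\,y+\sqrt\eta\,z',\quad A=\alpha X,\quad B=\beta Y,\quad\pi_*=\beta\alpha^{-1}.
\]
The law of $(A,B,\pi_*)$ given $\alpha$ does not depend on $\alpha$. Hence $\E\ov(\widehat\pi)=\Pb(\mathcal G)$, where $\mathcal G=\{\widehat\pi(\alpha(1))=\beta(1)\}$. This event is determined by the two finite-valued records
\[
R=(\alpha,\mathsf E(A)),\qquad R'=(\beta,\mathsf E'(B)),
\]
which are independent given $(x,y)$.

\medskip\noindent\textbf{Step 2: Fisher information.}
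For each value $a$ of $R$ with positive probability, let $p_a(x)=\Pb(R=a\mid x)$ and $\zeta_a(x)=\E[z\mid x,R=a]$. The function $p_a$ is a Gaussian convolution. It is therefore positive and smooth with bounded gradient, and
\[
\nabla p_a=\lambda\,p_a\zeta_a,\qquad\lambda^2=(1-\eta)/\eta .
\]
Define the $\mathrm U_n\times\mathrm U_n$ matrix $\mathcal J(x)=\sum_ap_a(x)\zeta_a(x)\zeta_a(x)^\top$. It has three properties.

First, Jensen's inequality gives $0\preceq\mathcal J\preceq\E zz^\top=\mathbb I$.

Second, for each message $\mu$ we have $p_{(\alpha,\mu)}(\sigma x)=p_{(\alpha\sigma,\mu)}(x)$. Differentiating and summing over $(\alpha,\mu)$ gives $\mathcal J(\sigma x)_{\sigma(e),\sigma(e')}=\mathcal J(x)_{e,e'}$.

Third, fix $x$ and $\alpha$, and consider a message of conditional probability $p$ on which $z$ has mean $\zeta$. Jensen's inequality gives
\[
\ee^{\|\zeta\|^2}\le p^{-1}\E\ee^{\langle\zeta,z\rangle}=p^{-1}\ee^{\|\zeta\|^2/2},
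\]
so $\|\zeta\|^2\le2\log(1/p)$. A message has entropy at most $nb\log2$, and averaging yields $\tr\mathcal J\le2nb\log2$. By the second property all diagonal entries have the same mean, so
\begin{equation}\label{eq-diag}
\E\mathcal J_{e,e}\le3b/(n-1).
\end{equation}
Define $p'_{a'}$, $\zeta'_{a'}$ and $\mathcal J'$ from $R'$ in the same way.

\medskip\noindent\textbf{Step 3: Removing the correlation at one vertex.}
For $1\le w\le n/2$ and $r\in[0,s]$, let $\Pb_{w,r}$ be the law obtained by changing the correlation of $(x_{ij},y_{ij})$, for $i<j$, to
\[
0\ \text{ if }i<w,\qquad r\ \text{ if }i=w,\qquad s\ \text{ if }i>w .
\]
Thus $\Pb_{1,s}=\Pb$ and $\Pb_{w,0}=\Pb_{w+1,s}$. The marginal laws of $x$ and $y$ do not change. A superscript $w$ will denote restriction to the coordinates $\{w,j\}$ with $j>w$.

We have $\Pb_{w,r}(R=a,R'=a')=\E_{w,r}[p_a(x)p'_{a'}(y)]$. By (G1) and the Cauchy--Schwarz inequality,
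\begin{align}
\Big|\frac{d}{dr}\Pb_{w,r}(\mathcal G)\Big|
&\le\lambda^2\,\E_{w,r}\sum_{a,a'}p_a(x)p'_{a'}(y)\,\big|\langle\zeta_a^w(x),\zeta_{a'}^{\prime w}(y)\rangle\big|\nonumber\\
&\le\lambda^2\big(\E_{w,r}\langle\mathcal J^w(x),\mathcal J^{\prime w}(y)\rangle\big)^{1/2}.\label{eq-derivative}
\end{align}

Under $\Pb_{w,r}$, the coordinates of $x$ and $y$ that meet $[w-1]$ are independent of one another and of all other coordinates. We may therefore average them out of $\mathcal J^w$ and $\mathcal J^{\prime w}$ separately. Call the results $J$ and $J'$, and regard the edge $\{w,j\}$ as a loop at $j$. By Step 2 and \eqref{eq-diag}, both maps are $3b$-admissible on the $N=n-w\ge n/2$ vertices $w+1,\dots,n$.

As $\rho\to0$ we have $\Psi(s)=((1-\eta)^2-o(1))\Psi(\rho)$, so $3b\le\ee^{(1-\delta/2)\Psi(s)}$ if $\rho_0$ is small. All correlations lie in $[0,s]$, and $s\le2\rho$. Hence (G1) and Proposition~\ref{prop-key} give
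\[
\E_{w,r}\langle J,J'\rangle\le\sum_ks^k\|J_k\|_{L^2}\|J'_k\|_{L^2}\le C\big(1+b^2n^{-1+100\rho}\big).
\]
Integrating \eqref{eq-derivative} over $r$, we obtain
\begin{equation}\label{eq-hybrid}
|\Pb_{w,s}(\mathcal G)-\Pb_{w,0}(\mathcal G)|\le\Delta:=C'\rho\big(1+b\,n^{-1/2+50\rho}\big).
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
Let $m\le n/2$. Under $\Pb_{m,0}$, every edge that meets $[m]$ has correlation zero. For a permutation $\sigma$ supported on $[m]$, replacing $(Y,\beta)$ by $(\sigma^{-1}Y,\beta\sigma)$ then preserves the law of $(X,\alpha,Y,\beta)$ and leaves $(A,B)$ unchanged. The $m$ disjoint events $\{\widehat\pi(\alpha(1))=\beta(i)\}$, $i\in[m]$, are thus equally likely, and $\Pb_{m,0}(\mathcal G)\le1/m$.

By \eqref{eq-hybrid}, $\Pb(\mathcal G)\le1/m+m\Delta$. We may assume that $\Delta\le1$. The choice $m=\min\{\lceil\Delta^{-1/2}\rceil,\lfloor n/2\rfloor\}$ gives $\Pb(\mathcal G)\le3\sqrt\Delta+3/n$.
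\end{proof}

\subsection{Proof of Proposition~\ref{prop-key}}

Expand $J_{i,j}=\sum_\gamma\widehat J_{i,j}(\gamma)h_\gamma$, and view $\gamma$ as a multigraph on $[N]$ with loops allowed. The coefficients are invariant under simultaneous relabeling of $(i,j,\gamma)$.

Call the triple $(i,j,\gamma)$ \emph{linked} if $i$ and $j$ lie in the same component of $\gamma$. This includes the case $i=j$. Otherwise, its \emph{type} is the isomorphism class $H$ of the component of $i$, rooted at $i$. This component may be a single vertex. Let $J_k^{\rm link}$ and $J_k^H$ be the parts of $J_k$ formed by the linked triples and by the triples of type $H$. Each such part $M$ is an orthogonal projection of $J$, so
\begin{equation}\label{eq-proj}
\|M\|_{L^2}^2=\E\langle J,M\rangle .
\end{equation}
In an unlinked triple of degree $k$, the component of $i$ or the component of $j$ has at most $k/2$ edges. Since $J$ is symmetric,
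\begin{equation}\label{eq-split}
\|J_k\|_{L^2}^2\le\|J_k^{\rm link}\|_{L^2}^2+2\sum_{H:\,|E(H)|\le k/2}\|J_k^H\|_{L^2}^2 .
\end{equation}

The next three lemmas are proved in Appendix~\ref{app-lower}. The first uses the trace bound on $J$. The second uses only its operator norm, so its bound does not grow with $\tau$.

\begin{lemma}\label{lem-link}
For every even $q\ge2$, we have $\|J_k^{\rm link}\|_{L^2}^2\le(k+1)^2(2\ee q)^k\,\tau^2N^{-1+2/q}$.
\end{lemma}

\begin{lemma}\label{lem-type}
For every $\xi\in(0,1)$ and every $H$, we have $\|J_k^H\|_{L^2}^2\le\xi^{-|V(H)|}(1-\xi)^{-2k-1}$.
\end{lemma}

\begin{lemma}\label{lem-few}
Fix $\xi,\delta\in(0,1)$. For all sufficiently small $t>0$,
\[
\sum_H\xi^{-|V(H)|}\,t^{|E(H)|}\le C(\xi,\delta),
\]
where $H$ ranges over the isomorphism classes of connected rooted multigraphs, with loops allowed, that have at most $(1-\delta)\frac\ee2t^{-1}\log^2(1/t)$ edges.
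\end{lemma}

We now prove the proposition. Let $L=\lfloor(1-\delta/2)\,2\ee s^{-2}\log^2(1/s)\rfloor$. We have $\|J\|_{L^2}^2\le\E\tr J\le\tau$, and $2L\log(1/s)=(1-\delta/2-o(1))\Psi(s)$ as $s\to0$. For small $s$, the high degrees therefore contribute
\[
\sum_{k>2L}s^k\|J_k\|_{L^2}^2\le s^{2L}\tau\le1 .
\]

Next, let $q$ be the largest even integer with $2\ee qs\le1/2$. For small $s$ we have $2/q\le50s$, and Lemma~\ref{lem-link} gives
\[
\sum_{k}s^k\|J_k^{\rm link}\|_{L^2}^2\le C\tau^2N^{-1+50s}.
\]

Finally, put $\xi=\delta/100$ and $t=s^2/(1-\xi)^4$. For small $s$ we have $\sqrt t\le1/2$ and $L\le(1-\delta/4)\frac\ee2t^{-1}\log^2(1/t)$. Lemmas~\ref{lem-type} and~\ref{lem-few} give
\[
\sum_{k\le2L}s^k\sum_{|E(H)|\le k/2}\|J_k^H\|_{L^2}^2
\le\sum_{|E(H)|\le L}\frac{\xi^{-|V(H)|}}{1-\xi}\sum_{k\ge2|E(H)|}t^{k/2}
\le4\sum_{|E(H)|\le L}\xi^{-|V(H)|}t^{|E(H)|}\le C .
\]
Together with \eqref{eq-split}, these three estimates prove Proposition~\ref{prop-key}.\qed

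\section{Conclusions and open problems}

We have determined, to first order in the exponent, how large separate embeddings must be for Gaussian graph matching, both at fixed correlation and for $C_0\log n/n\le\rho^2\le1/\log\log n$. In the range of Corollary~\ref{cor-threshold}, no architecture or training method has a better threshold than subgraph counts followed by one linear assignment. Methods that pass information between the two graphs before the final embedding, such as chaining \cite{Lel25}, fall outside the lower bound. Three questions remain.

\underline{Slowly vanishing correlation.} We do not determine the exponent throughout the window $1/\log\log n<\rho^2=o(1)$. We expect the condition $K\rho^{2D+2}\gg\log n$ of Proposition~\ref{prop-count} to give the answer there.

\underline{The cost of linear assignment.} When $b_*=\sqrt n/\rho$, our optimal scheme uses exhaustive search, and the decoder \eqref{eq-LAP} may need a much larger embedding. It is also open whether the precision assumption in Corollary~\ref{cor-threshold} can be dropped for this decoder. For general decoders it cannot, since one real number can store the whole graph.

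\underline{Binary graphs.} Taking signs turns our model into a pair of correlated Erd\H{o}s--R\'enyi graphs with density $1/2$ and correlation $\frac2\pi\arcsin\rho$. Theorem~\ref{thm-lower} therefore applies to those graphs after this change of parameter. We have not determined the sharp constant for them.

\appendix

\section{Supplementary proofs in Section~\ref{sec-alg}}

The following lemma is used for both the upper and the lower bound.

\begin{lemma}\label{lem-spread}
Let $\mathfrak S_N$ act on the row indices and on the column indices of a matrix $T$, with $T(\sigma r,\sigma c)=T(r,c)$. Suppose that each index $u$ carries a set $V(u)\subset[N]$ with $V(\sigma u)=\sigma V(u)$, of size at most $a$ for rows and at most $a'$ for columns. If $T(r,c)=0$ whenever $V(r)\cap V(c)=\emptyset$, then
\[
\|T\|_{\op}\le\sqrt{aa'/N}\,\|T\|_{\Fr}.
\]
\end{lemma}

\begin{proof}
For $v\in[N]$, let $T^v(r,c)=T(r,c)/|V(r)\cap V(c)|$ if $v\in V(r)\cap V(c)$, and let $T^v(r,c)=0$ otherwise. Then $T=\sum_vT^v$ and $\sum_v\|T^v\|_{\Fr}^2\le\|T\|_{\Fr}^2$. By symmetry, $\|T^v\|_{\Fr}\le\|T\|_{\Fr}/\sqrt N$.

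For unit vectors $x,y$, let $x^v,y^v$ be their restrictions to the indices whose set contains $v$. Then $\sum_v\|x^v\|^2\le a$ and $\sum_v\|y^v\|^2\le a'$, so
\[
|x^\top Ty|\le\frac{\|T\|_{\Fr}}{\sqrt N}\sum_v\|x^v\|\|y^v\|\le\sqrt{aa'/N}\,\|T\|_{\Fr}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop-count}}\label{app-count}

By equivariance we may take $\pi_*=\mathrm{id}$. Put $\varepsilon=n^{-1/2+\delta/4}$, so that $\sqrt K\varepsilon\le n^{-\delta/4}$. Since $D=o(\log n)$, (G2) with $q=80/\delta$ and Markov's inequality show that, for large $n$,
\begin{equation}\label{eq-tail}
\Pb(|P|>\varepsilon)\le n^{-10}\quad\text{if }\deg P\le2D\text{ and }\|P\|_{L^2}\le n^{-1/2+o(1)} .
\end{equation}

\medskip\noindent\textbf{Gram matrices.}
Fix $W$ with $|W|\in\{1,2\}$, and write $N=n-|W|$, $\Phi=\Phi^W(A)$ and $\Phi'=\Phi^W(B)$. Distinct edge sets give orthogonal monomials. Hence the means of $\Phi^\top\Phi$, $\Phi'^\top\Phi'$ and $\Phi^\top\Phi'$ are entrywise within $O(D/n)$ of $\mathbb I$, $\mathbb I$ and $\rho^D\mathbb I$.

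To bound the variances, write $\Phi_{j,H}=I_D(f_j^H)$ with $f_j^H$ symmetric. For $l<D$, arrange the numbers $f_j^H(e_1,\dots,e_D)$ in a matrix $T_l^H$ with rows $(j,e_1,\dots,e_l)$ and columns $(e_{l+1},\dots,e_D)$. Then $\|T_l^H\|_{\Fr}^2\le1/D!$. Since $H$ is connected, the row and the column of any nonzero entry have a vertex in common. Lemma~\ref{lem-spread}, with $a=2l+1$ and $a'=2(D-l)$, gives
\[
\Big\|\sum_jf_j^H\otimes_lf_j^{H'}\Big\|_{\Fr}=\big\|(T_l^H)^\top T_l^{H'}\big\|_{\Fr}\le\frac{D+1}{D!\sqrt N}.
\]
By (G3),
\[
\operatorname{Var}\big((\Phi^\top\Phi)_{H,H'}\big)\le\frac{(D+1)^2}N\sum_{l<D}\binom Dl^2\binom{2D-2l}{D-l}\le\frac{(D+1)^216^D}{N}=n^{-1+o(1)} .
\]
The same bound holds for $\Phi'^\top\Phi'$. It also holds for $\Phi^\top\Phi'$. Indeed, write $B=\rho A+\sqrt{1-\rho^2}Z$ with $Z$ independent of $A$, and apply (G3) in the variables $(A,Z)$. The norm of the $l$-th contraction is then multiplied by $\rho^l$.

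By \eqref{eq-tail}, with probability $1-O(n^{-8})$ all three Gram matrices are entrywise within $2\varepsilon$ of $\mathbb I$, $\mathbb I$ and $\rho^D\mathbb I$. The errors then have Frobenius norm at most $2K\varepsilon\le2\sqrt Kn^{-\delta/4}$. On this event, each $Q\in\{\Phi\Phi^\top,\Phi'\Phi'^\top,\Phi\Phi'^\top\}$ satisfies
\begin{equation}\label{eq-Q}
\|Q\|_{\Fr}\le2\sqrt K,\qquad\|Q\|_{\op}\le1+2\sqrt Kn^{-\delta/4},
\end{equation}
and the three traces are within $\sqrt K$ of $K$, $K$ and $K\rho^D$. For the mixed product we used $\|\Phi\Phi'^\top\|_{\Fr}^2=\langle\Phi^\top\Phi,\Phi'^\top\Phi'\rangle$. This event depends only on the edges that avoid $W$.

\medskip\noindent\textbf{True pairs.}
Take $W=\{i\}$ and condition on the edges that avoid $i$. With $x=(A_{ij})_{j\ne i}$ and $y=(B_{ij})_{j\ne i}$, we have $F_i(A)=\Phi^\top x$ and $F_i(B)=\Phi'^\top y$. Apply (G4) with $t=8\log n$, using \eqref{eq-Q} and $K\ge\log n$. With probability $1-O(n^{-8})$, both rows have squared norm $O(K)$, and
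\[
\langle F_i(A),F_i(B)\rangle=K\rho^{D+1}+O(\sqrt{K\log n}).
\]

\medskip\noindent\textbf{False pairs.}
Take $W=\{i,j\}$, $x=(A_{iu})_{u\notin W}$ and $y=(B_{ju})_{u\notin W}$. These two vectors are independent of each other and of $(\Phi,\Phi')$. By (G4), $\langle\Phi^\top x,\Phi'^\top y\rangle=O(\sqrt{K\log n})$ with probability $1-O(n^{-8})$.

The difference $F_{i,H}(A)-(\Phi^\top x)_H$ consists of the monomials of $F_{i,H}(A)$ that involve the vertex $j$. The monomials of $F_{i,H}(A)$ are orthogonal, have total variance at most $1$, and each involves at most $D+1$ vertices other than $i$. By symmetry, the difference has variance at most $(D+1)/(n-1)$. So \eqref{eq-tail} gives $\|F_i(A)-\Phi^\top x\|\le\sqrt K\varepsilon\le1$ with probability $1-O(n^{-8})$. The same holds for $F_j(B)-\Phi'^\top y$. These differences change the score by $O(\sqrt K)$. A union bound over $i$ and $j$ completes the proof.\qed

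\subsection{Proof of Lemma~\ref{lem-many}}\label{app-many}

Let $v=\lfloor2D/\log D\rfloor$, $P=\binom{v-1}2$ and $m=D-v+1$. Consider the graphs on $[v]$, rooted at $1$, that consist of the path $1,2,\dots,v$ and $m$ further edges. Since $m=o(P)$ and $P/m=(2+o(1))D/\log^2D$, their number is
\[
\binom Pm=\Big(\frac{(2\ee+o(1))D}{\log^2D}\Big)^{D-v+1}=\Big(\frac{2\ee D}{\log^2D}\Big)^D\ee^{-2D+o(D)} .
\]
The number of these graphs in one rooted isomorphism class is at most the number of Hamilton paths that start at the root. This is at most the product of the degrees, hence at most $(2D/v)^v=\ee^{o(D)}$. Dividing proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop-anchor}}\label{app-anchor}

The size of $S=[\ell]\cap\pi_*^{-1}([\ell])$ is hypergeometric with mean $\ell^2/n$. Hence $|S|\ge\frac12C_1^2\rho^{-2}\log n$ with probability $1-o(1)$. Condition on such a $\pi_*$, and let $\sigma$ differ from it at $m$ vertices. Write $\mathcal L(\sigma)-\mathcal L(\pi_*)=Z_\sigma-Z_*$, where each of the two sums is restricted to the edges with $\sigma(e)\ne\pi_*(e)$.

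The nonzero terms of $Z_*$ are independent, have mean $\theta/2$, and lie in an interval of length $2$. They include the term of every edge $\{i,u\}$ with $\sigma(i)\ne\pi_*(i)$ and $u\in S\setminus\{i,\pi_*^{-1}\sigma(i)\}$. So there are at least $m(|S|-2)/2$ of them, and Hoeffding's lemma gives
\[
\E\ee^{-\theta Z_*/3}\le\exp\big(-\theta^2m(|S|-2)/18\big).
\]

Each nonzero term of $Z_\sigma$ is a uniform sign minus $\theta/2$. The term of $e$ depends only on the two Gaussian pairs indexed by $e$ and $\pi_*^{-1}\sigma(e)$, so it shares a pair with at most two other terms. We can therefore split the terms into three classes, each consisting of independent terms. H\"older's inequality and $\ee^{-\theta^2/2}\cosh\theta\le1$ give $\E\ee^{\theta Z_\sigma/3}\le1$.

Since $\theta\ge\rho/2$, the Cauchy--Schwarz inequality now yields
\[
\Pb(Z_\sigma\ge Z_*)\le\E\ee^{\theta(Z_\sigma-Z_*)/6}\le\exp\big(-\theta^2m(|S|-2)/36\big)\le n^{-2m}
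\]
for large $C_1$. There are at most $n^m$ choices of $\sigma$, and summing over $m\ge2$ completes the proof.\qed

\section{Supplementary proofs in Section~\ref{sec-lower}}\label{app-lower}

\subsection{Proof of Lemma~\ref{lem-link}}

Let $M=J_k^{\rm link}$, and write $M_{i,j}=I_k(f_{i,j})$ with $f_{i,j}$ symmetric. For $0\le l\le k$, arrange the numbers $f_{i,j}(e_1,\dots,e_k)$ in a matrix $T_l$ with rows $(i,e_1,\dots,e_l)$ and columns $(j,e_{l+1},\dots,e_k)$. This matrix is invariant under $\mathfrak S_N$, and $\|T_l\|_{\Fr}=\|M\|_{L^2}/\sqrt{k!}$.

If a row and a column have no vertex in common, then no path in $e_1,\dots,e_k$ joins $i$ to $j$, and the entry vanishes. Lemma~\ref{lem-spread} gives $\|T_l\|_{\op}\le(k+1)N^{-1/2}\|T_l\|_{\Fr}$. Therefore
\begin{equation}\label{eq-flat}
\|T_l\|_q\le\|T_l\|_{\op}^{1-2/q}\|T_l\|_{\Fr}^{2/q}\le(k+1)N^{-1/2+1/q}\,\|M\|_{L^2}/\sqrt{k!}\,.
\end{equation}

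For $k\ge1$, let $g^1,\dots,g^k$ be independent standard Gaussian vectors, realize $g=k^{-1/2}\sum_ag^a$, and put
\[
\widetilde M_{i,j}=\sum_{e_1,\dots,e_k}f_{i,j}(e_1,\dots,e_k)\,g^1_{e_1}\cdots g^k_{e_k}.
\]
For vectors $u_1,\dots,u_k$ and $u=k^{-1/2}\sum_au_a$, we have
\[
\E\Big[\prod_a\ee^{\langle u_a,g^a\rangle-\|u_a\|^2/2}\,\Big|\,g\Big]=\ee^{\langle u,g\rangle-\|u\|^2/2}.
\]
Comparing the terms that are linear in every $u_a$ gives $\E[\widetilde M\mid g]=k^{-k/2}M$.

Now apply (G5) to $g^k,\dots,g^1$ in turn. Each application moves one edge index into the rows or into the columns. We end with $2^k$ matrices, each of which equals some $T_l$ up to reordering. Thus $\E\|\widetilde M\|_q^q\le2^kq^{kq/2}\max_l\|T_l\|_q^q$. Jensen's inequality, \eqref{eq-flat} and $k^k\le\ee^kk!$ give
\[
(\E\|M\|_q^q)^{1/q}\le(k+1)(2\ee q)^{k/2}N^{-1/2+1/q}\,\|M\|_{L^2}.
\]
For $k=0$ this inequality is \eqref{eq-flat} itself.

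Finally, let $q'=q/(q-1)$. Since $0\preceq J\preceq\mathbb I$, we have $\E\|J\|_{q'}^{q'}\le\E\tr J\le\tau$. By \eqref{eq-proj}, H\"older's inequality and $\tau\ge1$,
\[
\|M\|_{L^2}^2\le\tau\,(\E\|M\|_q^q)^{1/q}.
\]
The last two displays prove the lemma.\qed

\subsection{Proof of Lemma~\ref{lem-type}}

We express $M=J_k^H$ as an average of matrices of rank at most one.

The triples of type $H$ and degree $k$ are exactly the triples $(i,j,\gamma_1+\gamma_2)$ of the following form. The multigraph $\gamma_1$ is a copy of $H$ rooted at $i$, with vertex set $V_1$. The multigraph $\gamma_2$ has $k-|E(H)|$ edges. The set $V_2$, which consists of $j$ and the endpoints of these edges, is disjoint from $V_1$. This decomposition is unique, and $|V_2|\le2k+1$.

Any two rooted copies of $H$ outside $V_2$ are related by a permutation that fixes $V_2$ pointwise. Hence $\widehat J_{i,j}(\gamma_1+\gamma_2)$ depends only on $(j,\gamma_2)$. Call it $c(j,\gamma_2)$, and set $c(j,\gamma_2)=0$ if there is no copy of $H$ outside $V_2$.

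Independently of $g$, color each vertex red with probability $\xi$ and blue otherwise. Define
\[
u_i=\sum_{\gamma_1:\,V_1\text{ red}}\xi^{-|V_1|}h_{\gamma_1}(g),\qquad
v_j=\sum_{\gamma_2:\,V_2\text{ blue}}(1-\xi)^{-|V_2|}c(j,\gamma_2)h_{\gamma_2}(g).
\]
A red set and a blue set are disjoint, so every product in $u_iv_j$ satisfies $h_{\gamma_1}h_{\gamma_2}=h_{\gamma_1+\gamma_2}$. A given disjoint pair appears with probability $\xi^{|V_1|}(1-\xi)^{|V_2|}$. The average of $uv^\top$ over the coloring is therefore $M$. By orthonormality of the Hermite polynomials,
\[
\E\|uv^\top\|_{\Fr}^2\le\xi^{-|V(H)|}(1-\xi)^{-2k-1}\|M\|_{L^2}^2 .
\]
On the other hand, \eqref{eq-proj} and $\|J\|_{\op}\le1$ give
\[
\|M\|_{L^2}^2=\E[u^\top Jv]\le\E\big[\|u\|\|v\|\big]\le\big(\E\|uv^\top\|_{\Fr}^2\big)^{1/2}.
\]
Combining these two inequalities proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem-few}}

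Suppose that $H$ has $u+1$ vertices and $u+m$ edges. Choose a spanning tree and a plane order on it, which labels the vertices. There are at most $4^u$ rooted plane trees with $u$ edges. The other $m$ edges form a multiset drawn from the $P_u=\binom{u+2}2$ possible edges and loops. Put $\Lambda=\log(\xi/(4t))$, so that $\Lambda/\log(1/t)\to1$ as $t\to0$. The sum in the lemma is at most
\[
\xi^{-1}\sum_{u,m}w_{u,m},\qquad w_{u,m}=\ee^{-\Lambda u}\,t^m\binom{P_u+m-1}m,
\]
where $u\ge0$ and $0\le m\le(1-\delta)\frac\ee2t^{-1}\log^2(1/t)$.

Fix $\kappa\in(0,1)$ with $(\frac{1+\kappa}{1-\kappa})^2(1-\delta)<1-\delta/2$. Fix $u_0$ such that $P_u\le(1+\kappa)u^2/2$ for $u\ge u_0$. The terms with $u<u_0$ sum to at most $\sum_{u<u_0}(1-t)^{-P_u}=O(1)$. The terms with $m=0$ also sum to $O(1)$. For the remaining terms we use $\binom{P_u+m-1}m\le(\ee(P_u+m)/m)^m$.

If $m\ge\kappa P_u$, then for small $t$,
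\[
w_{u,m}\le\ee^{-\Lambda u}\big(\ee t(1+1/\kappa)\big)^m\le\ee^{-\Lambda u}2^{-m}.
\]
If $m<\kappa P_u$, then $P_u+m\le(1+\kappa)^2u^2/2$. Maximizing over real $u\ge0$ gives
\[
u^{2m}\ee^{-(1-\kappa)\Lambda u}\le\Big(\frac{2m}{\ee(1-\kappa)\Lambda}\Big)^{2m}.
\]
For small $t$, it follows that
\[
w_{u,m}\le\ee^{-\kappa\Lambda u}\bigg(\Big(\frac{1+\kappa}{1-\kappa}\Big)^2\frac{2tm}{\ee\Lambda^2}\bigg)^m\le\ee^{-\kappa\Lambda u}(1-\delta/2)^m .
\]
Both bounds are summable over $u$ and $m$, uniformly for small $t$.\qed

\end{document}
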